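\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\epsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\meas}{\operatorname{meas}}

\begin{document}

\title{On the Price of Averaging in ``Non-Singularly Perturbed'' Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaitsgory and Shvartsman showed that the slow trajectories driven by a controllable linear fast subsystem are dense in the solution set of the averaged inclusion for every value of the time scale parameter $\ve$. We determine how large the controls have to be. Let $\nu$ be the controllability index. If the averaged velocities are generated by a bounded set of controls and fast states, then accuracy $\delta$ is reached with controls of $L^p$ norm $O((\ve^\nu+\delta)\delta^{1/p-2\nu})$, uniformly in $\ve\le1$. For every controllable pair, there is a slow equation for which this order is attained. We then take $\nu\ge2$ and consider smooth optimal control problems in which the slow velocity does not depend on the control and has a limit as the fast state tends to infinity. If the reduced problem has a unique nondegenerate solution, the value lost under the constraint $|u|\le R$, multiplied by $R^{2/(3\nu-1)}$, converges as $R\to\infty$. The limit is given by an impulse control problem, which we solve in closed form for single-input systems.
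\end{abstract}

\noindent\textbf{Keywords:} singular perturbations, averaging method, cost of fast controls, impulse control.

\noindent\textbf{AMS Subject Classification:} 34C29, 34E15, 49N25, 93B05.

\section{Introduction and the main results}

We are concerned with the control system
\begin{align}
\ve\,\dot y(t)&=Ay(t)+Bu(t), & y(0)&=y_0\in\R^m, \label{fast}\\
\dot z(t)&=g(u(t),y(t),z(t)), & z(0)&=z_0\in\R^n, \label{slow}
\end{align}
on a fixed interval $[0,T]$. Here $\ve>0$ and $u:[0,T]\to\R^k$ is integrable. The Borel function $g$ is bounded and Lipschitz in $(y,z)$, uniformly in $u$. All vector norms are Euclidean. Put
$$
E_0:=\{0\},\qquad E_j:=\operatorname{Im}[B,AB,\dots,A^{j-1}B].
$$
The pair $(A,B)$ is assumed to be controllable. Its \emph{controllability index} $\nu$ is the least $j$ with $E_j=\R^m$.

Let $\mathcal Z_T$ be the set of solutions of the differential inclusion
$$
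\dot z\in V(z):=\overline{\rm co}\,g(\R^k,\R^m,z),\qquad z(0)=z_0 .
$$
In the averaging theory of singularly perturbed systems, such inclusions describe the slow motions in the limit $\ve\to0$ (see \cite{Gai}, \cite{Gra}). Gaitsgory and Shvartsman \cite{GS} found that no limit is needed here: for each $\ve>0$, the $z$-components of the solutions of (\ref{fast})--(\ref{slow}) form a dense subset of $\mathcal Z_T$. Consequently, for a continuous $G$, the infimum of $G(z(T))$ over these solutions does not depend on $\ve$. It equals
\begin{equation}\label{reduced}
G^*:=\inf G(z(T)),
\end{equation}
where (\ref{fast}) is dropped and both $u(\cdot)$ and $y(\cdot)$ are arbitrary measurable functions. We call (\ref{reduced}) the \emph{reduced problem}.

The construction in \cite{GS} moves $y$ from point to point in ever shorter times, so its controls grow as the accuracy improves. We ask: \emph{how large must the controls be, and how much of the optimal value is lost if they are bounded?}

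The cost of a single fast transfer is known from the work of Seidman \cite{Sei} and Seidman and Yong \cite{SY}. A transfer in time $\sigma$ requires, in the worst case, an amplitude of order $\sigma^{-\nu}$. The cost of following an inadmissible path is studied by Jean and Prandi \cite{JP} (see also \cite{MP}). They assume that the controlled vector fields are bracket generating, which for (\ref{fast}) happens only if $\nu=1$. Our question differs from both. Since $g$ is bounded, $y$ may go arbitrarily far from where it is wanted, and the error depends only on how long it stays away. The number, the sizes and the durations of the transfers are all unknowns.

\medskip
\noindent ASSUMPTION I. There is a bounded set $K\subset\R^k\times\R^m$ such that $V(z)=\overline{\rm co}\,g(K,z)$ for all $z$.
\medskip

For $p\in[1,\infty]$, define the \emph{price} $R_p(\ve,\delta)$ as the infimum of the numbers $R$ with the following property: every element of $\mathcal Z_T$ is within uniform distance $\delta$ of the $z$-component generated by a control with $\|u\|_{L^p(0,T)}\le R$.

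\begin{theorem}\label{T1}
{\rm (i)} Under Assumption I, there are $C,\delta_0>0$ such that
\begin{equation}\label{price}
R_p(\ve,\delta)\le C\,(\ve^\nu+\delta)\,\delta^{1/p-2\nu}\qquad\forall\ \ve\in(0,1],\ \delta\in(0,\delta_0],\ p\in[1,\infty].
\end{equation}

{\rm (ii)} For every controllable pair $(A,B)$, there is a bounded Lipschitz function $g$ with $n=2$, satisfying Assumption I and independent of $u$ if $\nu\ge2$, with the following properties. Let $z_0=0$, and let $y_0$ and $T$ be arbitrary. Then $z\equiv0$ belongs to $\mathcal Z_T$ and minimizes $z_2(T)$ over this set. Moreover, there are $C,\delta_0>0$ such that, for all $\ve,\delta,p$ as in (\ref{price}), every control that yields $z_2(T)\le\delta$ satisfies
$$
\|u\|_{L^p(0,T)}\ge C^{-1}(\ve^\nu+\delta)\,\delta^{1/p-2\nu}.
$$
In particular, (\ref{price}) is sharp jointly in $\ve$ and $\delta$.
\end{theorem}

The proof is given in Section \ref{S2}.

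\medskip
REMARK I. The term with $\ve^\nu$ in (\ref{price}) pays for switching between different values of $y$. The other term pays for holding $y$ near a point that is not an equilibrium. Thus a small $\ve$ does lower the price, but only until $\ve$ reaches $\delta^{1/\nu}$.

Some restriction like Assumption I is needed for any rate. Let $n=1$ and $g=\phi(|y|)$, with $\phi$ Lipschitz and increasing to $1$. For fixed $\ve$, a control of norm $R$ keeps $|y|\le C(1+R)$. It therefore misses the solution $z_0+t$ by at least $T[1-\phi(C(1+R))]$, which may decay arbitrarily slowly.
\medskip

We turn to optimal control. Denote by $G^*_{\ve,R}$ the infimum of $G(z(T))$ over the solutions of (\ref{fast})--(\ref{slow}) with $|u(t)|\le R$.

\begin{corollary}\label{C1}
Let Assumption I hold and let $G$ be Lipschitz. Then, for all sufficiently large $R$ and all $\ve\in(0,1]$,
$$
0\le G^*_{\ve,R}-G^*\le C\big(\sqrt{\ve}\,R^{-1/(2\nu)}+R^{-1/(2\nu-1)}\big).
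$$
For the system of Theorem \ref{T1}(ii) and $G(z)=z_2$, the loss is also bounded below by a positive multiple of the right-hand side.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T1} with $p=\infty$, taking for $\delta$ a large (respectively, a small) constant multiple of the expression in parentheses.
\end{proof}

For smooth problems with a regular solution, the loss is smaller, and its leading term can be found exactly.

\medskip
\noindent ASSUMPTION II. The function $g=g(y,z)$ does not depend on $u$. It is of class $C^2$, with bounded first and second derivatives, and $g(\infty,z):=\lim_{|y|\to\infty}g(y,z)$ exists for every $z$. The function $G$ is of class $C^2$.

\medskip
\noindent ASSUMPTION III. (a) Every minimizing sequence of the reduced problem converges in measure to one and the same piecewise $C^1$ function $y^*:[0,T]\to\R^m$.

(b) Let $z^*$ be the trajectory generated by $y^*$, and let $\psi^*$ solve $\dot\psi=-g_z(y^*,z^*)^{\top}\psi$, $\psi(T)=\nabla G(z^*(T))$. Put
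$$
H(t,y):=\psi^*(t)^{\top}g(y,z^*(t)),\quad Q(t):=H_{yy}(t,y^*(t)),\quad \lambda(t):=H(t,\infty)-H(t,y^*(t)).
$$
For all but finitely many $t$, the point $y^*(t)$ is the only minimizer of $H(t,\cdot)$. The eigenvalues of $Q(t)$ and the numbers $\lambda(t)$ are bounded below by a positive constant.
\medskip

The failure of $y^*$ to solve (\ref{fast}) is measured by the function
$$
w(t):=Ay^*(t)-\ve\,\dot y^*(t).
$$
For $1\le d\le\nu$ and $a\in E_d$, put
$$
\rho_d(a):=\min\{|v|\ :\ a-A^{d-1}Bv\in E_{d-1}\},\qquad \kappa_d:=4^{d-1}(d-1)!\,.
$$
The function $\rho_d$ is a seminorm on $E_d$ with kernel $E_{d-1}$.

A \emph{cycle with drift} $w\in E_d$ is a periodic function $\xi:\R\to E_d$ that has finitely many jumps per period and satisfies $d\xi/ds=w$ between them. For a positive definite matrix $Q$ and $\lambda>0$, define
\begin{equation}\label{cell}
c_d(w,Q,\lambda):=\inf\ \frac1L\Big[\int_0^L\tfrac12\,\xi^{\top}Q\xi\,ds+\lambda\sum_i\big(\kappa_d\rho_d(a_i)\big)^{1/d}\Big].
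\end{equation}
The infimum is over all cycles with drift $w$; $L$ is a period of the cycle, and the $a_i$ are its jumps in one period.

\begin{theorem}\label{T2}
Let $\nu\ge2$, let $\ve>0$ be fixed, and let Assumptions II and III hold. Let $d\in\{2,\dots,\nu\}$ be such that $E_d$ contains the values of $w(\cdot)$, the jumps of $y^*$, and the vector $y^*(0)-y_0$. (The choice $d=\nu$ is always possible.) Then
\begin{equation}\label{limit}
\lim_{R\to\infty}R^{2/(3d-1)}\big(G^*_{\ve,R}-G^*\big)=\int_0^Tc_d\big(w(t),Q(t),\lambda(t)\big)\,dt .
\end{equation}
The limit is positive unless $w(t)\in E_{d-1}$ for almost all $t$. If $\dim E_d=\dim E_{d-1}+1$, which is always the case for $k=1$, then
\begin{equation}\label{explicit}
c_d(w,Q,\lambda)=(3d-1)\left[\Big(\frac{q}{24(d-1)}\Big)^{d-1}\Big(\frac{\lambda}{2d}\Big)^{2d}\big(\kappa_d\rho_d(w)\big)^2\right]^{\frac1{3d-1}},
\end{equation}
where $q:=\min_{e\in E_{d-1}}(w+e)^{\top}Q(w+e)$.
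\end{theorem}

The proof is given in Section \ref{S3}.

\medskip
REMARK II. Consider the double integrator $\ve\dot y_1=y_2$, $\ve\dot y_2=u$ with the cost
$$
\int_0^T\big(1-e^{-|y-\gamma(t)|^2/2}\big)\,dt,
$$
where $\gamma$ is a smooth curve. This problem fits Theorem \ref{T2} once the cost and the time are made slow variables. Here $G^*=0$, and
$$
\lim_{R\to\infty}R^{2/5}G^*_{\ve,R}=\frac{5}{384^{1/5}}\int_0^T|\gamma_2(t)-\ve\dot\gamma_1(t)|^{4/5}\,dt .
$$
So the parameter $\ve$, which has no effect on the unconstrained value, reappears in the first correction.

\medskip
REMARK III. A leading term given by the integral of a frozen long-run average problem is familiar from the work of Alberti and M\"uller \cite{AM} on microstructure, and of Cai, Rosenbaum and Tankov \cite{CRT} on stochastic tracking. In \cite{CRT}, the jumps and their costs are part of the data. Here they are produced by the control bound. During a jump, $y$ makes an excursion far from the origin (the peaking phenomenon of \cite{SK}), which is why $H(t,\infty)$ enters the answer. The scalar version of (\ref{cell}) is a relative of the classical lot size problem of inventory theory.

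\section{Proof of Theorem \ref{T1}}\label{S2}

In the fast time $\tau=t/\ve$, equation (\ref{fast}) becomes the associated system
\begin{equation}\label{assoc}
dy/d\tau=Ay+Bu .
\end{equation}
Both theorems rest on two lemmas about its short motions, which are proved at the end of this section. The first one produces a prescribed displacement; its part (b) is known \cite{SY}. The second shows that an excursion with bounded end points cannot do better. In both lemmas, $1\le d\le\nu$ and $C$ depends only on $(A,B)$.

\begin{lemma}\label{L1}
{\rm (a)} There is a continuous function $\Phi:[0,1]\to[0,\infty)$ with finitely many zeros such that the following holds. For any $a\in E_d$ and $\sigma\in(0,1]$, there is a control $u$ on $[0,\sigma]$ that satisfies, together with the solution $X$ of (\ref{assoc}) starting from $0$,
\begin{gather}
|u|\le\sigma^{-d}\big(\kappa_d\rho_d(a)+C\sigma|a|\big),\qquad |X(\sigma)-a|\le C\sigma|a|,\label{imp1}\\
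|X(\sigma s)|\ge\sigma^{1-d}\big(\Phi(s)\rho_d(a)-C\sigma|a|\big)\qquad\forall\ s\in[0,1].\label{imp2}
\end{gather}

{\rm (b)} There is $\sigma_0\in(0,1]$ such that any $y'$ can be steered to any $y''$ in any time $\sigma\le\sigma_0$ by a control with $|u|\le C\sigma^{-\nu}|y''-e^{A\sigma}y'|$.
\end{lemma}

\begin{lemma}\label{L2}
Let $P$ be a linear map from $\R^m$ to a Euclidean space that vanishes on $E_{d-1}$. Let $x'=Ax+Bu+f$ on $[0,\sigma]$, where $\sigma\le1$ and $|f|,|x(0)|,|x(\sigma)|\le M$. Then there is $v\in\R^k$ such that
\begin{gather*}
|v|\le\min\big\{\kappa_d^{-1}\sigma^d\|u\|_{L^\infty},\ C\sigma^{d-1}\|u\|_{L^1}\big\},\\
\big|P(x(\sigma)-x(0))-PA^{d-1}Bv\big|\le C\|P\|\big(M\sigma+\sigma^d\|u\|_{L^1}\big).
\end{gather*}
\end{lemma}

In the proof of Theorem \ref{T1}, the constants $C$ do not depend on $\ve$, $\delta$, $p$ or the trajectories considered.

\begin{proof}[Proof of Theorem \ref{T1}(i)]
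It suffices to reach accuracy $C\delta$ with a control bounded as in (\ref{price}) when $1/\delta$ is a large integer.

The first step is standard in averaging. Take $z(\cdot)\in\mathcal Z_T$ and put $t_l:=lT\delta$. The map $V$ is Lipschitz and has convex values, so the mean of $\dot z$ over $[t_l,t_{l+1}]$ is within $C\delta$ of $V(z(t_l))$. By Assumption I and Carath\'eodory's theorem, this mean is within $C\delta$ of a convex combination of at most $n+1$ points of $g(K,z(t_l))$. We may round the weights to integer multiples of $\delta$.

Divide $[t_l,t_{l+1}]$ in proportion to these weights. This gives a step function $(\bar u,\bar y):[0,T]\to K$ with at most $(n+1)/\delta$ steps, each of length at least $T\delta^2$, such that
\begin{equation}\label{step}
\max_{t\in[0,T]}\Big|z(t)-z_0-\int_0^tg(\bar u(s),\bar y(s),z(s))\,ds\Big|\le C\delta .
\end{equation}

On a step with value $(u',y')$, we control (\ref{assoc}) as follows, all durations being in fast time. First, transfer $y$ to $y'$ in time $\sigma:=\min\{T\delta^2/\ve,\sigma_0\}$. Then alternate between applying $u'$ for time $\delta$ and returning to $y'$ in time $\delta^2$. Once less than $\delta+\delta^2$ remains, apply $u'$ until the end of the step.

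While $u'$ is being applied, we have $|y-y'|\le C\delta$. In particular, all transfers start in a fixed bounded set. By Lemma \ref{L1}(b), the transfers need $|u|\le C(1+\ve^\nu\delta^{-2\nu})$, and the returns need $|u|\le C\delta^{1-2\nu}$. In slow time, the transfers last at most $(n+1)T\delta$ in total, and the returns at most $T\delta$. It follows that
$$
\int_0^T|g(u,y,z)-g(\bar u,\bar y,z)|\,dt\le C\delta .
$$
By (\ref{step}) and Gronwall's lemma, the resulting slow trajectory is within $C\delta$ of $z(\cdot)$. Finally,
$$
\|u\|_{L^p}\le C+C(\ve^\nu+\delta)\delta^{-2\nu}\delta^{1/p},
$$
and the first term is absorbed by the second because $\delta^{1+1/p-2\nu}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $\pi$ be a linear functional of norm one that vanishes on $E_{\nu-1}$. Since $\pi A^{\nu-1}B\ne0$, neither of the linear forms $\pi y$ and $\pi(Ay+Bu)$ is identically zero. Hence there is a pair $(b,a)\in\R^k\times\R^m$ with $\pi a=2$ and $\omega:=\pi(Aa+Bb)\ne0$. Fix $r\in(0,1]$ with $r(1+\|A\|)\le|\omega|/2$, and define
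\begin{gather*}
\theta_\pm(u,y):=\max\Big\{0,\ 1-\frac{|y\mp a|+|\pi B(u\mp b)|}{r}\Big\},\\
g(u,y,z):=\big(\theta_+-\theta_-,\ \ \min\{1,|z_1|\}+1-\theta_+-\theta_-\big).
\end{gather*}
If $\nu\ge2$, then $\pi B=0$ and $g$ does not depend on $u$.

The balls $\mathcal B_\pm:=\{|y\mp a|\le r\}$ are disjoint, and $\theta_\pm=0$ for $y\notin\mathcal B_\pm$. Thus $g_2\ge0$, Assumption I holds with $K=\{(0,0),\pm(b,a)\}$, and $0\in V(0)$. By the choice of $r$,
\begin{equation}\label{drift}
|\pi(Ay+Bu)\mp\omega|\le|\omega|/2\qquad\text{whenever }\theta_\pm(u,y)>0 .
\end{equation}

Consider a process with $z_2(T)\le\delta$. Let $\Omega$ be the set of times at which $\theta_+=\theta_-=0$; then $\meas\Omega\le\delta$. By H\"older's inequality, it is enough to prove that
\begin{equation}\label{two}
\int_\Omega|u|\,dt\ge C^{-1}\delta^{2-2\nu}\qquad\text{and}\qquad\int_\Omega|u|\,dt\ge C^{-1}\ve^\nu\delta^{1-2\nu}.
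\end{equation}
For $\ve\le\delta$, the second inequality follows from the first.

Let $I'$ be an interval of fast length $\sigma\le1$ at both ends of which $y\in\mathcal B_+\cup\mathcal B_-$. By Lemma \ref{L2}, the increment of $\pi y$ over $I'$ satisfies
\begin{equation}\label{exc}
|\Delta_{I'}\pi y|\le C\sigma+C\sigma^{\nu-1}\int_{I'}|u|\,d\tau .
\end{equation}

Fix $\Lambda$ so large that $\Lambda/4>24/T$ and $|\omega|\Lambda/8\ge1+24/T$. Put $\beta:=4\delta/T$, and take $\delta$ small; in particular, $\beta\le1/12$. For $\vartheta\in\{1,\ve\}$, choose in $[0,T]$ at least $T/(2\vartheta\Lambda\delta)$ nonoverlapping closed windows of length $\vartheta\Lambda\delta$. On at least half of them, the mean of $g_2$ is at most $\beta$. We call these windows \emph{good}.

A good window $I$ satisfies $\meas(\Omega\cap I)\le\beta|I|$. It also contains times $t'$ in its first third and $t''$ in its last third at which $g_2\le3\beta$.

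Suppose that $y$ visits both balls during a good window $I$. Then $I$ contains an interval $I'$, with interior in $\Omega$, on which $y$ passes from one ball to the other. Its fast length is at most $C\vartheta\delta^2/\ve$, and $|\Delta_{I'}\pi y|\ge2$. If $\vartheta\delta^2/\ve$ is small, (\ref{exc}) gives
\begin{equation}\label{pass}
\int_{\Omega\cap I}|u|\,d\tau\ge C^{-1}\big(\vartheta\delta^2/\ve\big)^{1-\nu}.
\end{equation}

\emph{The second inequality in (\ref{two}).} Let $\ve\ge\delta$ and $\vartheta=1$. If $y$ avoided $\mathcal B_-$ during a good window, we would have $\dot z_1=\theta_+\ge1-g_2$ there. Then
$$
24\delta/T=6\beta\ge z_1(t'')-z_1(t')\ge(\tfrac13-\beta)\Lambda\delta\ge\Lambda\delta/4,
$$
contrary to the choice of $\Lambda$. The same applies to $\mathcal B_+$. So (\ref{pass}) holds on every good window. There are at least $C^{-1}/\delta$ such windows, and $dt=\ve\,d\tau$, which proves the inequality.

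\emph{The first inequality in (\ref{two}).} Let $\vartheta=\ve$. There are at least $C^{-1}/(\ve\delta)$ good windows, so it suffices to show that each of them satisfies
\begin{equation}\label{hold}
\int_{\Omega\cap I}|u|\,d\tau\ge C^{-1}\delta^{3-2\nu}.
\end{equation}
If both balls are visited, this follows from (\ref{pass}). Otherwise, by symmetry, we may assume that $y$ avoids $\mathcal B_-$. Then $|y-a|\le3\beta$ at $t'$ and at $t''$.

Put $\Omega':=\Omega\cap[t',t'']$; its fast measure is at most $C\delta^2$. On the rest of $[t',t'']$, inequality (\ref{drift}) applies with the upper sign. Therefore
$$
\Big|\int_{\Omega'}\frac{d(\pi y)}{d\tau}\,d\tau\Big|\ge\frac{|\omega|}2\Big(\frac13-\beta\Big)\Lambda\delta-6\beta\ge\delta .
$$
The set $\Omega'$ consists of the open intervals on which $y\notin\mathcal B_+$ and of a remainder. Estimate (\ref{exc}) applies to each of the intervals. On the remainder, $|d(\pi y)/d\tau|\le C+|\pi Bu|$, where $\pi B=0$ unless $\nu=1$. Hence
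$$
\delta\le C\delta^2+C\delta^{2\nu-2}\int_{\Omega'}|u|\,d\tau ,
$$
and (\ref{hold}) follows for small $\delta$.
\end{proof}

The proofs of the two lemmas use the Chebyshev polynomials of the second kind $U_j$, whose role in the time optimal control of a chain of integrators is classical. Put $\chi_j(s):=U_j(1-2s)/\kappa_{j+1}$. This polynomial has the same leading term as $(1-s)^j/j!$. By the Korkine--Zolotarev theorem (see \cite[Chapter 3]{DL}), $\int_0^1|\chi_j|\,ds=1/\kappa_{j+1}$, and $\operatorname{sign}\chi_j$ is orthogonal on $[0,1]$ to all polynomials of degree less than $j$.

\begin{proof}[Proof of Lemma \ref{L1}]
Put $\phi_j:=\kappa_{j+1}\operatorname{sign}\chi_j$. Then $\int_0^1\phi_j(s)\frac{(1-s)^l}{l!}\,ds$ equals $0$ for $l<j$ and $1$ for $l=j$. Write $a=\sum_{j<d}A^jBv_j$, where all the $v_j$ depend linearly on $a$ and $v_{d-1}$ is the minimizer in the definition of $\rho_d(a)$. Take
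$$
u(\tau):=\sum_{j<d}\sigma^{-j-1}\phi_j(\tau/\sigma)\,v_j .
$$
The bound on $u$ in (\ref{imp1}) is immediate. Expanding the exponential, we get
$$
\int_0^\sigma e^{A(\sigma-\tau)}B\,\sigma^{-j-1}\phi_j(\tau/\sigma)\,d\tau=A^jB+O(\sigma),
$$
which gives the bound on $X(\sigma)-a$. Next,
$$
X(\sigma s)=B\int_0^{\sigma s}u\,d\tau+O(\sigma^{2-d}|a|)=\sigma^{1-d}\Big(Bv_{d-1}\int_0^s\phi_{d-1}+O(\sigma|a|)\Big).
$$
Since $\rho_d(a)=\rho_d(A^{d-1}Bv_{d-1})\le C|Bv_{d-1}|$, inequality (\ref{imp2}) holds with $\Phi(s):=C^{-1}|\int_0^s\phi_{d-1}|$. This function is piecewise linear with nonzero slopes, so it has finitely many zeros.

For (b), take $d=\nu$. The linear map $a\mapsto X(\sigma)$ differs from the identity by $O(\sigma)$. For small $\sigma$, it has an inverse of norm at most $2$, and we solve $X(\sigma)=y''-e^{A\sigma}y'$ for $a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $D:=\int_0^\sigma e^{A(\sigma-\tau)}Bu\,d\tau$. By the variation of constants formula, $D=x(\sigma)-x(0)+O(M\sigma)$, and so $|D|\le CM$. Since $PA^jB=0$ for $j\le d-2$, expanding the exponential gives, for $0\le i\le d-1$,
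\begin{equation}\label{mom}
\sigma^iPA^iD=\sigma^{d-1}PA^{d-1}B\int_0^\sigma\frac{(1-\tau/\sigma)^{d-1-i}}{(d-1-i)!}\,u\,d\tau+O\big(\|P\|\sigma^d\|u\|_{L^1}\big).
\end{equation}
For $i\ge1$, the left-hand side is $O(\|P\|M\sigma)$. Write
$$
\chi_{d-1}(s)=\sum_{i=0}^{d-1}\gamma_i\frac{(1-s)^{d-1-i}}{(d-1-i)!},\qquad\gamma_0=1,
$$
and add the identities (\ref{mom}) with the weights $\gamma_i$. The lemma follows with $v:=\sigma^{d-1}\int_0^\sigma\chi_{d-1}(\tau/\sigma)u(\tau)\,d\tau$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S3}

Passing to the fast time replaces $T$ by $T/\ve$ and multiplies $g$, $Q$, $\lambda$ and $c_d$ by $\ve$. Neither side of (\ref{limit}) changes, so we assume that $\ve=1$. We write
$$
\rho:=\rho_d,\qquad\kappa:=\kappa_d,\qquad c(t):=c_d(w(t),Q(t),\lambda(t)),\qquad h:=R^{-1/(3d-1)}.
$$
Thus $R=h^{1-3d}$, and we have to find the limit of $h^{-2}(G^*_{1,R}-G^*)$ as $h\to0$.

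A small parameter $\eta>0$ will be sent to zero after $h$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and may depend on $\eta$. The constants $C$ depend on neither $h$ nor $\eta$. We will often use the subadditivity of $\rho^{1/d}$.

Given a positive definite $Q$, let $F$ be the $Q$-orthogonal complement of $E_{d-1}$ in $E_d$, and let $P$ be the $Q$-orthogonal projection of $\R^m$ onto $F$. Then $\rho$ is a norm on $F$, and $a-Pa\in E_{d-1}$ for $a\in E_d$. Also, $PB=0$ because $d\ge2$.

\begin{lemma}\label{L3}
The function $c_d$ is upper semicontinuous and depends on $w$ only modulo $E_{d-1}$. It does not exceed the right-hand side of (\ref{explicit}), and it is positive if $w\notin E_{d-1}$. If $\dim F=1$, then (\ref{explicit}) holds.
\end{lemma}

\begin{proof}
Let $\xi$ be a cycle with drift $w$ and period $L$, and let $e\in E_d$. Then $\xi(s)+(L/N)\{Ns/L\}\,e$ is a cycle with drift $w+e$; here $N$ is a positive integer and $\{\cdot\}$ is the fractional part. For $N=1$, its cost is continuous in $(e,Q,\lambda)$, which proves upper semicontinuity. For $e\in E_{d-1}$, the added jumps cost nothing. Letting $N\to\infty$, we get $c_d(w+e,Q,\lambda)\le c_d(w,Q,\lambda)$, and equality follows by symmetry.

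We may therefore assume that $w\in F$, so that $q=w^{\top}Qw$, and that $w\ne0$. For $b>0$, put
$$
\bar c(b):=\min_{l>0}\big(ql^2/24+b\,l^{1/d-1}\big)>0 .
$$
Minimizing over the sawtooth cycles $\xi(s)=sw$, $-l/2\le s<l/2$, gives $c_d\le\bar c\big(\lambda(\kappa\rho(w))^{1/d}\big)$. This number is the right-hand side of (\ref{explicit}), by the inequality of arithmetic and geometric means applied to $d-1$ equal parts of the first term and $2d$ equal parts of the second.

For the lower bound, take any cycle $\xi$ and put $\zeta:=w^{\top}Q\xi/q$. Then $\xi^{\top}Q\xi\ge q\zeta^2$, and $d\zeta/ds=1$ between the jumps. The functional $a\mapsto w^{\top}Qa$ vanishes on the kernel of $\rho$. Hence there is $\rho_*>0$ such that a jump $a$ changes $\zeta$ by at most $\rho(a)/\rho_*$. If $\dim F=1$, we can take $\rho_*=\rho(w)$.

Put $b:=\lambda(\kappa\rho_*)^{1/d}$ and
$$
W(\zeta):=\int_0^\zeta\max\{0,\ \bar c(b)-qv^2/2\}\,dv .
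$$
The integrand is even and nonincreasing in $|v|$. So the increment of $W$ over an interval of length $l$ is at most $\bar c(b)l'-ql'^3/24$ for some $l'\le l$. By the definition of $\bar c(b)$, this is at most $b\,l^{1/d}$. Since $W(\zeta(s))$ is periodic,
$$
0\ge\int_0^L\big(\bar c(b)-\tfrac12q\zeta^2\big)\,ds-\lambda\sum_i(\kappa\rho(a_i))^{1/d}.
$$
Thus $c_d\ge\bar c(b)$, which proves the remaining statements.
\end{proof}

In particular, $c(\cdot)$ is bounded and measurable, and it remains to prove (\ref{limit}).

For a measurable $y:[0,T]\to\R^m$, let $z$ and $\psi$ be the corresponding solutions of (\ref{slow}) and of the adjoint equation. Put $\J(y):=G(z(T))$ and $D(y,\tilde y):=\int_0^T\min\{1,|y-\tilde y|\}\,dt$.

\begin{lemma}\label{L4}
Let $(y,z,\psi)$ and $(\tilde y,\tilde z,\tilde\psi)$ be two such triples, and let
$$
S:=\max_{t\in[0,T]}\Big|\int_0^t\big(g(\tilde y,z)-g(y,z)\big)\,ds\Big| .
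$$
Then $S+\|\tilde z-z\|_\infty+\|\tilde\psi-\psi\|_\infty\le CD(y,\tilde y)$, and
$$
\Big|\J(\tilde y)-\J(y)-\int_0^T\psi^{\top}\big(g(\tilde y,z)-g(y,z)\big)\,dt\Big|\le C\,S\,D(y,\tilde y).
$$
\end{lemma}

\begin{proof}
Put $\Delta:=\tilde z-z$. The functions $g$ and $g_z$ are bounded and Lipschitz, so Gronwall's lemma gives $\|\Delta\|_\infty\le CS\le CD(y,\tilde y)$ and the bound on $\tilde\psi-\psi$. Further, $|\J(\tilde y)-\J(y)-\psi(T)^{\top}\Delta(T)|\le C|\Delta(T)|^2$. Finally, the derivative of $\psi^{\top}\Delta$ differs from
$$
\psi^{\top}\big(g(\tilde y,z)-g(y,z)\big)+\psi^{\top}\big(g_z(\tilde y,z)-g_z(y,z)\big)\Delta
$$
by at most $C|\Delta|^2$. Integration completes the proof.
\end{proof}

The next lemma is the main step towards the lower bound. It turns an arbitrary trajectory with a bounded control into a cycle.

\begin{lemma}\label{L5}
Let $w\in E_d$, a positive definite $Q$, and $\lambda>0$ be constant. Let $0<r<M$, $\mu>0$, and
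$$
\ell(x):=\tfrac12x^{\top}Qx\ \text{ if }|x|\le r,\qquad \ell(x):=\mu\ \text{ if }r<|x|\le M,\qquad\ell(x):=\lambda\ \text{ if }|x|>M .
$$
Suppose that, for each small $h$, we are given a solution of $\dot x=Ax+Bu+f$ on a fixed compact interval $I$, with
$$
|u|\le h^{1-3d},\qquad|f|\le M,\qquad\limsup_{h\to0}\int_I|f-w|^2dt\le\eta^2|I|,
$$
where $\eta\in(0,1)$. Then
$$
\liminf_{h\to0}\ h^{-2}\int_I\ell(x)\,dt\ge\big(c_d(w,Q,\lambda)-C\eta^{1/d}\big)|I| .
$$
The constant $C$ depends only on $(A,B)$ and on upper bounds for $|w|$, $\|Q\|$, $\|Q^{-1}\|$ and $\lambda$.
\end{lemma}

\begin{proof}
We may pass to a sequence that realizes the lower limit, and assume that $\int_I\ell(x)\,dt\le(c_d+1)|I|h^2$. Put $\Gamma:=\{t\in I:|x(t)|\le r\}$. Then
$$
\meas(I\setminus\Gamma)=O(h^2),\qquad\int_\Gamma|x|^2dt=O(h^2).
$$
Let $t':=\min\Gamma$ and $t'':=\max\Gamma$. Let $(\alpha_i,\beta_i)$ be the components of $\{t\in[t',t'']:|x(t)|>M\}$, and let $\sigma_i$ be their lengths. Thus $\sum_i\sigma_i=O(h^2)$.

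Apply Lemma \ref{L2} on $[\alpha_i,\beta_i]$. Split its remainder into two vectors in $F$, of sizes $O(\sigma_i)$ and $O(R\sigma_i^{d+1})$, and add the second one to $PA^{d-1}Bv$. Since $\rho(PA^{d-1}Bv)\le|v|$ and $R/h=h^{-3d}$, we obtain vectors $a_i\in F$ such that, uniformly in $i$,
\begin{equation}\label{jumps}
P\big(x(\beta_i)-x(\alpha_i)\big)=ha_i+O(\sigma_i),\qquad(\kappa\rho(a_i))^{1/d}\le(1+o(1))\,h^{-3}\sigma_i .
\end{equation}
In particular, $\sum_i|a_i|<\infty$.

Introduce a clock that runs only on $\Gamma$:
$$
s(t):=h^{-1}\meas(\Gamma\cap[t',t]),\qquad L:=s(t'')=(1+o(1))|I|/h .
$$
Up to null sets, $s(\cdot)$ identifies $(\Gamma,dt/h)$ with $([0,L],ds)$. We regard $X:=Px/h$ and $e:=P(Ax+f-w)$ as functions of $s$. Then
\begin{equation}\label{L2est}
\int_0^L\tfrac12X^{\top}QX\,ds\le h^{-3}\int_\Gamma\ell(x)\,dt\le CL,\qquad\int_0^L|e|^2ds\le(C\eta^2+o(1))L .
\end{equation}
Since $PB=0$, the derivative of $Px$ is $Pw+e$ on $\Gamma$. On the set $\{r<|x|\le M\}$, which has measure $O(h^2)$, this derivative is bounded. Together with (\ref{jumps}), this gives, uniformly in $t\in\Gamma$,
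\begin{equation}\label{rep}
h^{-1}Px(t)=h^{-1}Px(t')+s(t)Pw+\int_0^{s(t)}e\,ds+\sum_{\beta_i\le t}a_i+O(h).
\end{equation}

Discard all but finitely many of the $a_i$, so that the discarded ones have total length at most $h$. Then (\ref{rep}) remains true. Define
$$
\xi(s):=h^{-1}Px(t')+sPw+\int_0^{\lfloor s\rfloor}e+\sum_{s(\beta_i)\le s}a_i,\qquad0\le s<L,
$$
and extend $\xi$ periodically. This is a cycle with drift $Pw$. Its jumps are made up of the $a_i$, the vectors $\int_{j-1}^je$ for the integers $1\le j\le L$, and one more vector that closes the period. The last vector has length $O(1/h)$, as (\ref{rep}) with $t=t''$ shows.

By (\ref{rep}) and (\ref{L2est}),
$$
\|\xi-X\|_{L^2(0,L)}\le\|e\|_{L^2(0,L)}+O(h)\sqrt L\le(C\eta+o(1))\sqrt L .
$$
Hence the running cost of $\xi$ over one period is at most $h^{-3}\int_\Gamma\ell(x)\,dt+(C\eta+o(1))L$.

By (\ref{jumps}), the $a_i$ cost at most $(1+o(1))h^{-3}\int_{I\setminus\Gamma}\ell(x)\,dt$. By (\ref{L2est}) and H\"older's inequality, the jumps at the integers cost at most $(C\eta^{1/d}+o(1))L$. The closing jump costs $O(h^{-1/d})=o(L)$. Since $c_d(Pw,Q,\lambda)=c_d(w,Q,\lambda)$ by Lemma \ref{L3}, we conclude that
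$$
c_d(w,Q,\lambda)\,L\le h^{-3}\int_I\ell(x)\,dt+\big(C\eta^{1/d}+o(1)\big)L .
$$
Multiplying by $h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We prove the upper bound in (\ref{limit}) in Steps 1--3, and the lower bound in Steps 4--5.

\medskip
\emph{Step 1: a trajectory with jumps.}
Partition $[0,T]$ into finitely many intervals $I$, inside each of which $y^*$ is $C^1$ and the oscillations of $w$, $Q$ and $\lambda$ are at most $\eta$. Choose an interior point $t_I$ of $I$ with $c(t_I)|I|\le\int_Ic\,dt+\eta|I|$. Denote by $w_I,Q_I,\lambda_I$ the data at $t_I$.

Take a cycle $\xi_I$ for these data with cost at most $c(t_I)+\eta$ and with a period $L_I\ge1$. We may assume that $\xi_I$ has zero mean, since subtracting the mean does not increase the cost. By Assumption III(b), the mean of $|\xi_I|^2$ and the sum of $\rho^{1/d}$ over the jumps per unit time are at most $C$.

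Let $I=[\alpha,\beta)$ and $l_I:=L_I/\lceil L_I\rceil\in[\frac12,1]$. For $t\in[\alpha+h,\beta-h]$, put
$$
x_h(t):=h\,\xi_I\Big(\frac{t-\alpha}h\Big)+\int_{t^-}^t(w-w_I)\,ds ,
$$
where $t^-$ is the last point of $\alpha+hl_I\mathbb Z$ that does not exceed $t$. The second term is at most $\eta h$ in length. Extend $x_h$ to the rest of $I$ without jumps, by $\dot x_h=w$. Then $x_h=O(h)$, and $\dot x_h=w$ between the jumps. The zero mean of the cycles implies that
\begin{equation}\label{RL}
\max_{t\in[0,T]}\Big|\int_0^t\Psi(s)x_h(s)\,ds\Big|\le C\|\Psi\|_\infty\,\eta h+o(h)
\end{equation}
for every fixed piecewise continuous matrix function $\Psi$.

Put $Y:=y^*+x_h$ and $Y(0-):=y_0$. Between its jumps, $\dot Y=AY-Ax_h$. All the jumps of $Y$ lie in $E_d$, and their times are separated by at least a fixed multiple of $h$. They are of two kinds. The \emph{small} ones occur inside the intervals $I$ and have the form $ha_i$ with $a_i=O(1)$. The \emph{large} ones occur at the left ends of these intervals; their number and sizes are $O(1)$.

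\medskip
\emph{Step 2: an admissible control.}
At each jump time, start the control that Lemma \ref{L1}(a) provides for the jump. For a small jump $ha_i$, use the duration
$$
\sigma_i:=h^3\big(\kappa\rho(a_i)+h\big)^{1/d}.
$$
For a large jump, use a sufficiently large fixed multiple of $R^{-1/d}=h^{3-1/d}$, which is $o(h^2)$. Put $u=0$ at all other times.

For small $h$, these intervals are disjoint and $|u|\le R$ by (\ref{imp1}). Their union $\Omega$ has measure $O(h^2)$. Let $y$ be the resulting solution of (\ref{fast}), and compare the variation of constants formulas for $y$ and $Y$. By (\ref{imp1}), each jump contributes an error of the order of its size times its duration, and these errors add up to $o(h)$. Thus, for $t\notin\Omega$,
$$
y(t)-Y(t)=\int_0^te^{A(t-s)}Ax_h(s)\,ds+o(h).
$$
By (\ref{RL}),
\begin{equation}\label{close}
|y(t)-y^*(t)-x_h(t)|\le C\eta h+o(h)\qquad\forall\ t\notin\Omega .
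\end{equation}

We claim that, for every fixed $M$,
\begin{equation}\label{peak}
\meas\{t\in\Omega:|y(t)|\le M\}=o(h^2).
\end{equation}
The large jumps take time $o(h^2)$. Given $\rho_0>0$, the small jumps with $\rho(a_i)\le\rho_0$ take time at most $(\rho_0+h)^{1/d}O(h^2)$, with a constant independent of $\rho_0$. During any other small jump, starting at a time $t_i$, inequality (\ref{imp2}) gives
$$
|y(t_i+\sigma_is)|\ge h\sigma_i^{1-d}\big(\Phi(s)\rho_0-o(1)\big)-O(1),\qquad s\in[0,1].
$$
The factor $h\sigma_i^{1-d}$ is at least of order $h^{4-3d}$, which tends to infinity. So the fraction of this jump spent in $\{|y|\le M\}$ tends to zero, uniformly in $i$. Letting $\rho_0\to0$ proves (\ref{peak}).

\medskip
\emph{Step 3: the cost of this control.}
Put $\mathcal H(t):=H(t,y(t))-H(t,y^*(t))$. Since $H_y(t,y^*(t))=0$, Taylor's formula and (\ref{close}) give
$$
h^{-2}\int_{I\setminus\Omega}\mathcal H\,dt\le\frac{|I|}{L_I}\int_0^{L_I}\tfrac12\,\xi_I^{\top}Q_I\xi_I\,ds+C\eta|I|+o(1).
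$$
The convergence $H(t,y)\to H(t,\infty)$ is uniform in $t$, because $g$ is Lipschitz in $z$. So (\ref{peak}) yields $\int_{I\cap\Omega}\mathcal H\,dt=\int_{I\cap\Omega}\lambda\,dt+o(h^2)$.

Each $a_i$ is the sum of a jump of $\xi_I$ (possibly zero) and a correction of length at most $\eta$. At most $2|I|/h+1$ of the corrections in $I$ are nonzero. Therefore
$$
h^{-2}\int_{I\cap\Omega}\mathcal H\,dt\le\frac{|I|}{L_I}\,\lambda_I\sum_a(\kappa\rho(a))^{1/d}+C\eta^{1/d}|I|+o(1),
$$
where $a$ runs over the jumps of $\xi_I$ in one period. Summing over $I$, we get
$$
h^{-2}\int_0^T\mathcal H\,dt\le\int_0^Tc\,dt+C\eta^{1/d}+o(1).
$$

Now apply Lemma \ref{L4} to the pair $(y^*,y)$. By (\ref{close}), $D(y^*,y)\le Ch+o(h)$. By (\ref{close}) and (\ref{RL}) with $\Psi=g_y(y^*,z^*)$, we have $S\le C\eta h+o(h)$. Since $\J(y^*)=G^*$,
$$
\J(y)-G^*\le\int_0^T\mathcal H\,dt+C\eta h^2+o(h^2).
$$
Letting $h\to0$ and then $\eta\to0$, we obtain
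\begin{equation}\label{upper}
\limsup_{h\to0}\ h^{-2}\big(G^*_{1,R}-G^*\big)\le\int_0^Tc\,dt .
\end{equation}

\medskip
\emph{Step 4: the minimizer of a perturbed Hamiltonian.}
Let $\Theta\subset[0,T]$ be a finite union of closed intervals whose complement has measure at most $\eta$. Choose it to avoid the break points of $y^*$ and the exceptional times in Assumption III(b).

Consider any family of measurable functions $\bar y_h$ that converges to $y^*$ in measure. Let $z$ and $\psi$ correspond to $\bar y_h$, and put $H_h(t,y):=\psi(t)^{\top}g(y,z(t))$. By Lemma \ref{L4}, $(z,\psi)\to(z^*,\psi^*)$ uniformly. The derivatives $(\dot z,\dot\psi)$ are bounded and converge in measure. Also, $H_h\to H$ uniformly on $[0,T]\times\R^m$, and the first two derivatives in $y$ converge locally uniformly.

The function $H$ is continuous on the compact set $\Theta\times(\R^m\cup\{\infty\})$, and its minimizer in $y$ is unique and nondegenerate there. Hence, for small $h$ and $t\in\Theta$, the function $H_h(t,\cdot)$ has a unique minimizer $\hat y(t)$, and $\hat y\to y^*$ uniformly on $\Theta$. Apply the implicit function theorem to the equation $\psi^{\top}g_y(\hat y,z)=0$. It shows that $\hat y$ is Lipschitz on each interval of $\Theta$, with a derivative that is bounded uniformly in $h$ and converges to $\dot y^*$ in measure. Consequently,
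\begin{equation}\label{f}
f:=A\hat y-d\hat y/dt\ \text{ is uniformly bounded, and }\ f\to w\ \text{ in }L^2(\Theta).
\end{equation}

Put $\Delta_h(t,x):=H_h(t,\hat y(t)+x)-H_h(t,\hat y(t))$. By the same compactness argument, there are $\mu_0>0$ and $0<r<1<M$, depending on $\Theta$ and $\eta$ but not on the family, such that for small $h$ and all $t\in\Theta$
\begin{equation}\label{minor}
\begin{aligned}
\Delta_h(t,x)&\ge\mu_0\min\{1,|x|^2\}&&\text{for all }x,\\
\Delta_h(t,x)&\ge\tfrac12x^{\top}Q(t)x-\eta|x|^2&&\text{for }|x|\le r,\\
\Delta_h(t,x)&\ge\lambda(t)-\eta&&\text{for }|x|>M .
\end{aligned}
\end{equation}
We take $M$ large enough to bound $f$ as well.

\medskip
\emph{Step 5: the lower bound.}
Divide $\Theta$ into nonoverlapping closed intervals $I_1,\dots,I_N$ of length at most $\mu_0\eta$, on each of which the oscillations of $w$, $Q$ and $\lambda$ are at most $\eta$. Choose $t_j\in I_j$ with $c(t_j)|I_j|\ge\int_{I_j}c\,dt-\eta|I_j|$. Let $\ell_j$ be the function of Lemma \ref{L5} built from $Q(t_j)$, $\lambda(t_j)$, $r$, $M$ and $\mu=\mu_0r^2$. By (\ref{minor}), $\Delta_h(t,x)\ge(1-C\eta)\ell_j(x)$ for $t\in I_j$.

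Let $y^0$ be a solution of (\ref{fast}) with $|u|\le R$ and $\J(y^0)\le G^*_{1,R}+h^3$. By (\ref{upper}) and Assumption III(a), $y^0\to y^*$ in measure as $h\to0$. We improve $y^0$ within the reduced problem, one interval at a time, in the manner of the method of successive approximations \cite{KC}.

Suppose that $y^{j-1}$ converges to $y^*$ in measure and equals $y^0$ almost everywhere on $I_j\cup\dots\cup I_N$. Apply Step 4 to $\bar y_h=y^{j-1}$. Define $y^j:=\hat y$ on $I_j$ and $y^j:=y^{j-1}$ elsewhere. Then $y^j$ also converges to $y^*$ in measure, so the construction can be continued.

Put $x:=y^0-\hat y$ on $I_j$. By the Cauchy--Schwarz inequality and (\ref{minor}),
$$
D(y^{j-1},y^j)^2\le|I_j|\int_{I_j}\min\{1,|x|^2\}\,dt\le\eta\int_{I_j}\Delta_h(t,x)\,dt .
$$
Lemma \ref{L4} therefore gives
$$
\J(y^{j-1})-\J(y^j)\ge(1-C\eta)\int_{I_j}\Delta_h(t,x)\,dt\ge(1-C\eta)^2\int_{I_j}\ell_j(x)\,dt .
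$$
The function $x$ solves $\dot x=Ax+Bu+f$. By (\ref{f}), Lemma \ref{L5} applies on $I_j$ with the drift $w(t_j)$. Since $c$ is bounded, it follows that
$$
\liminf_{h\to0}\ h^{-2}\big(\J(y^{j-1})-\J(y^j)\big)\ge\int_{I_j}c\,dt-C\eta^{1/d}|I_j| .
$$
The number $N$ does not depend on $h$, and $\J(y^N)\ge G^*$. Summing over $j$, we arrive at
$$
\liminf_{h\to0}\ h^{-2}\big(G^*_{1,R}-G^*\big)\ge\int_0^Tc\,dt-C\eta^{1/d}.
$$
Since $\eta$ is arbitrary, this and (\ref{upper}) prove (\ref{limit}). The other statements of the theorem follow from Lemma \ref{L3}.
\end{proof}

\end{document}
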